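# Weighted Merlin-Arthur Classifiers Are Universal for Certified Interpretability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how informative the features shown by a classifier can be *proven* to be from a finite dataset, when nothing is assumed about the data distribution. We introduce a weighted Merlin-Arthur classifier, in which the adversary is credited with the total weight of all misleading features. Its precision bound needs neither the Asymmetric Feature Correlation nor the relative success rate, and it allows many classes and noisy labels. Our main result is a converse. Suppose that any procedure, with any training method, protocol or computing power, certifies precision $1-\delta$ from $N$ samples using features that do not recur in the data. Then a weighted Merlin-Arthur classifier certifies precision $1-O(\delta+1/N)$ from $N$ samples with the same limit on feature size. Up to universal constants, the best possible guarantee is thus the value of one linear program. For data with a density, we also characterise the certifiable mutual information of every randomised selector without a constant-factor loss.

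## 1 Introduction

An interpretable classifier shows a small part of its input as the reason for its decision. This reason is only useful if it indicates the class on its own. High accuracy does not ensure that, because the choice of which part to show can encode the class (Yu et al., 2019; Jethani et al., 2021). Nor can one usually check a feature against other data points that contain it, since a large feature of a high-dimensional input will not be seen twice.

Wäldchen et al. (2024) approach this problem with a game. A cooperative prover, Merlin, shows a feature to a verifier, Arthur. An adversarial prover, Morgana, tries to lead Arthur to a wrong class with a feature of her own. If they fail and succeed with small probabilities $\epsilon_c$ and $\epsilon_s$, respectively, Merlin's features have average precision at least about
$$1-\epsilon_c-\kappa\alpha^{-1}\epsilon_s .$$
Here $\kappa$ is the *Asymmetric Feature Correlation* (AFC) of the data, and $\alpha$ is Morgana's success rate relative to Merlin. The two errors can be measured, but $\kappa$ and $\alpha$ are assumed to be of constant order, and $\kappa$ can be exponentially large.

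This leaves the motivating question open. What can an auditor guarantee from data alone, and is a Merlin-Arthur game the right way to obtain that guarantee? In this work we answer both parts for features that do not recur. We replace Morgana's maximum over features by a weighted sum, which removes both constants. We then prove that no other method improves on the resulting guarantee by more than a constant factor.

### 1.1 Related Work

Chang et al. (2019) introduced an adversarial selector and analysed it for independent features. Wäldchen et al. (2024) proved the quantitative bound above. They suggest that computational and learning barriers keep a large AFC from being exploited, and Wäldchen (2023) proves worst-case hardness of exploiting it optimally. This does not yield a certificate for a given dataset.

Precision goes back to Ribeiro et al. (2018). Dasgupta et al. (2022) estimate its average from repeated occurrences of a feature. Bhattacharjee and von Luxburg (2024) show that a black-box auditor needs, in the worst case, a sample size roughly inverse to the probability of the explained region. We study the regime below that sample size, and we let the designer choose and disclose the classifier.

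Oosterhuis et al. (2024) characterise selectors that leak nothing: the probability of a mask may depend only on the values it shows. This is the missing-at-random condition of Rubin (1976). They note that normalising a score over all masks violates it. Our Merlin performs exactly this normalisation, and we bound the resulting loss by measurable quantities. Our linear program is a distributional relative of the partition and smooth rectangle bounds of Jain and Klauck (2010).

Our lower bounds build on three ideas from statistics:

- adding mass too small to be sampled (Bahadur and Savage, 1956; Donoho, 1988);
- replacing a distribution by order $N^2$ random atoms (Barber, 2020; Lee and Barber, 2021);
- hiding a variable in the fine digits of another (Shah and Peters, 2020).

### 1.2 Contribution

To our knowledge, we give the first characterisation of the precision that can be certified on a given data distribution.

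1. We prove a precision bound without $\kappa$ or $\alpha$ (Theorem 2.3). For a class of neural agents it can be evaluated in polynomial time (Proposition 3.1).
2. We prove that this bound is optimal, up to constants, among all methods whose features do not recur (Theorem 2.6). It follows that such a method can succeed only where a complete and sound Merlin-Arthur classifier exists (Corollary 2.8).
3. For data with a density, we identify the certifiable precision and conditional entropy of every selector up to an arbitrarily small additive error (Theorem 2.10).
4. For Gaussian data, we derive the sharp trade-off between feature size and sample size (Theorem 3.2).

## 2 Theoretical Framework

Let $Y$ be a finite set of at least two classes. Labelled points $u=(\mathbf x,y)$ lie in a closed set $\Omega\subseteq[0,1]^d\times Y$, which represents what the auditor knows in advance. It may be the whole space or a finite grid, and it may rule out labels known to be wrong. We write $\mathcal D$ for the data distribution and $P$ for an arbitrary distribution on $\Omega$.

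Let $\mathcal S$ be a non-empty family of non-empty subsets of $[d]$, called *masks*, for example those of size at most $k$. A *feature* is a partial vector $\mathbf x_S$ with $S\in\mathcal S$, including its positions. All maps are assumed jointly measurable in their arguments.

### 2.1 Precision and Mutual Information

**Definition 2.1 (Selector and Average Precision).** A *selector* $M$ chooses the mask $S$ on the point $u$ with probability $M(S\mid u)$. Let $p_P(l\mid\mathbf x_S)$ be the conditional probability of class $l$ given $\mathbf x_S$ under $P$. We define
$$\mathrm{Pr}_P(M):=\mathbb E_{u\sim P}\Big[\sum_{S\in\mathcal S}M(S\mid u)\,p_P(y\mid \mathbf x_S)\Big],\qquad \mathrm{err}_P(M):=1-\mathrm{Pr}_P(M).$$

The posterior conditions on the feature being present, not on its being selected. The value does not depend on the version of $p_P$. For deterministic selectors and labels, this is the average precision of Wäldchen et al. (2024). By the inequalities of Fano and Jensen, the average class entropy given the selected feature is at most $H_b(\mathrm{err})+\mathrm{err}\cdot\log(|Y|-1)$, where $H_b$ is the binary entropy. A small error thus implies nearly maximal mutual information.

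### 2.2 Weighted Merlin-Arthur Classification

**Definition 2.2 (Weighted Classifier).** A *weighted Arthur* is a bounded function $w(\mathbf x_S,l)\ge0$ of a feature and a class. The supporting and the misleading weight of a point are
$$W^+(u):=\sum_{S}w(\mathbf x_S,y),\qquad W^-(u):=\sum_S\sum_{l\ne y}w(\mathbf x_S,l).$$
The *completeness error*, *soundness error* and *load* are
$$\epsilon_c:=\mathbb E\big[(1-W^+)_+\big],\qquad \epsilon_s:=\mathbb E\big[W^-\big],\qquad \|w\|:=\sup_{u\in\Omega}W^-(u).$$
Merlin, denoted $M_w$, draws a pair $(S,l)$ with probability proportional to $w(\mathbf x_S,l)$, shows $\mathbf x_S$ and predicts $l$. If all weights vanish, he uses a fixed pair.

Merlin sees the whole input but does not need the label. Morgana's payoff is $W^-$, so she is paid for every misleading feature in the input.

**Theorem 2.3.** *For every distribution $P$ and every weighted Arthur, with both errors evaluated under $P$,*
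$$\mathrm{Pr}_P(M_w)\ \ge\ 1-\epsilon_c-2\epsilon_s .$$
*The predicted class is wrong with probability at most $\epsilon_c+\epsilon_s$.*

All proofs are in Appendix A. To see what became of the AFC, consider the fish-and-fruit dataset of Wäldchen et al. (2024). Each of $n$ fish appears alone in an image of one class, and all of them appear together in one image of the other class. The original Morgana wins only once on that image. Ours collects $n$ there if each fish has weight one, so the problem shows up in $\epsilon_s$.

Such an image may be too rare to appear in the test set. The load bounds how much an unseen point can contribute.

### 2.3 Universality

To compare with all other methods, we need a definition that includes them.

**Definition 2.4 (Certifier).** Fix a sample size $N$ and a failure probability $0<\beta\le1/20$. A *certifier* is a randomised procedure that maps $N$ labelled points to a selector $M$ and a number $\hat\epsilon\ge 0$ such that
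$$\mathbb P_{\text{sample}\sim P^N}\big[\mathrm{err}_P(M)>\hat\epsilon\big]\le\beta\qquad\text{for every distribution } P \text{ on }\Omega .$$
It *achieves* $\delta$ on $\mathcal D$ if $\hat\epsilon\le\delta$ with probability at least $1/2$ under $\mathcal D^N$. Let $\mathrm{cert}(\mathcal D)$ be the infimum of the values achieved by certifiers.

A certifier may train $M$ on the sample and use unlimited computation. It may also be tailored to $\mathcal D$, as long as its claims remain valid on other distributions. This includes interactive protocols with untrusted provers, because fixing the provers' strategies for $\mathcal D$ turns a sound protocol into a certifier.

**Definition 2.5 (Recurrence).** Given the sample, a feature is *recurrent* if it occurs in a sample point or has probability above $1/(100N^2)$ under $\mathcal D$. Let $\rho(M)$ be the probability that $M$ shows a recurrent feature on a fresh point from $\mathcal D$.

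If no feature has positive probability, as for data with a density, then $\rho(M)=0$ for every $M$.

We define the value of the weighted game as
$$\Lambda_t(\mathcal D):=\inf_w\ \big\{\epsilon_c+\epsilon_s+t\,\|w\|\big\},$$
with the errors evaluated under $\mathcal D$. This is a linear program, finite whenever $\Omega$ is.

**Theorem 2.6 (Universality).** *Let $t:=\ln(1/\beta)/N\le1$.*

1. *For every weighted Arthur there is a certifier that outputs $M_w$ and, on every $\mathcal D$, achieves $8(\epsilon_c+\epsilon_s+t\|w\|)+2t$.*
2. *If any certifier satisfies $\hat\epsilon+\rho(M)\le\delta$ with probability at least $1/2$ on $\mathcal D$, then $\Lambda_t(\mathcal D)\le360\,\delta$.*

*In particular, if no feature has positive probability under $\mathcal D$, then*
$$\tfrac1{360}\,\Lambda_t(\mathcal D)\ \le\ \mathrm{cert}(\mathcal D)\ \le\ 8\,\Lambda_t(\mathcal D)+2t .$$

The theorem holds for each distribution separately. Its constants do not depend on the dimension, the masks, the number of classes or the confidence level.

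The certifier in the first part only averages one score over the test set. For non-recurrent features, further rounds of interaction, further provers and more elaborate tests therefore gain at most a constant factor, apart from the term $2t$. The same holds for any learning barrier, since training is part of the certifier.

The second part rests on the dual program, which describes the obstruction to certification.

**Lemma 2.7 (Duality).** *$\Lambda_t(\mathcal D)$ is the maximum of $\mathbb E_{\mathcal D}[s]$ over functions $s:\Omega\to[0,1]$ and distributions $\sigma$ on $\Omega$ such that, for all $S\in\mathcal S$, $l\in Y$ and Borel sets $A$,*
$$\mathbb E_{\mathcal D}\big[s\cdot\mathbf 1\{\mathbf x_S\in A,\ y=l\}\big]\ \le\ (\mathcal D+t\sigma)\big(\mathbf x_S\in A,\ y\ne l\big).\tag{1}$$

Here $s$ describes a subpopulation and $t\sigma$ a small amount of forged data. Every feature of the subpopulation is at least as common in the other classes once the forged data is added. Its features could still be precise, because they may also occur in other points of the correct class. The proof removes this support by replacing those points with random atoms, a change that $N$ samples cannot detect.

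Rounding the weights gives a converse to the original theory.

**Corollary 2.8 (Necessity of Completeness and Soundness).** *Assume the hypothesis of Theorem 2.6(2), and let $360\delta<\lambda\le1/e$. Then there are a deterministic Merlin and an unweighted Arthur, who answers with a class or "Don't know", with the following property. With probability at least $1-\lambda\ln(e/\lambda)$ under $\mathcal D$, Merlin convinces Arthur of the correct class and no feature of the input convinces him of a wrong one.*

### 2.4 Sharp Bounds for Continuous Data

A constant factor matters when labels are noisy and the error is not small. For continuous data we can remove it.

In this subsection, $\Omega=[0,1]^d\times Y$, all masks have size exactly $k$, and all distributions have densities. Certifiers need to be valid only for such distributions. Let $\ell(p,y)\in[0,1]$ be a loss that is continuous in the posterior $p$, and replace $\mathrm{err}_P$ in Definition 2.4 by
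$$R_P(M):=\mathbb E_P\Big[\sum_S M(S\mid u)\,\ell\big(p_P(\cdot\mid\mathbf x_S),y\big)\Big].$$
The loss $1-p(y)$ gives $\mathrm{err}_P$. The loss $H(p)/\log|Y|$ gives the normalised conditional entropy, which determines the mutual information once the class entropy is known.

**Definition 2.9 (Hinted Risk).** A *hint scheme* $\varphi$ assigns to each mask $S$ a random hint $g\sim\varphi_S(\cdot\mid u)$ from a finite set. Define $R_P(M;\varphi)$ like $R_P(M)$, but with the posterior given both $\mathbf x_S$ and $g$. For $0<t\le 1/2$, let
$$R^\sharp_t(M):=\sup_{\sigma,\varphi}\ R_{(1-t)\mathcal D+t\sigma}(M;\varphi).$$

In this game Morgana forges a fraction $t$ of the data and attaches side information to every feature. A Bayesian reader then judges the feature that Merlin shows.

**Theorem 2.10.** *Let $0<t\le1/2$ and $0<\gamma\le1$.*

1. *If $N\ge4\ln(1/\beta)/(t\gamma^2)$, then for every selector $M$ some certifier outputs $M$ and achieves $R_t^\sharp(M)+4\gamma$ on $\mathcal D$.*
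2. *If $N\le\ln(1/\beta)/(4t)$, then no certifier that always outputs $M$ achieves less than $R^\sharp_t(M)$ on $\mathcal D$. If a certifier with a data-dependent selector achieves $\delta$, then the average selector $\bar M:=\mathbb E[M\mid\hat\epsilon\le\delta]$ satisfies $R^\sharp_t(\bar M)\le\delta+2\sqrt\beta$.*

The two sample sizes differ only by the factor $16/\gamma^2$. The information that can be certified is therefore the information that survives forged data and side information.

## 3 Implementation and Evaluation

### 3.1 Certifying Neural Agents

In general, $W^-$ is a sum of exponentially many terms and $\|w\|$ is a global maximum. The following design avoids computing either.

A *searcher* is any randomised algorithm, such as a neural policy, that reads coordinates one at a time and bases each choice only on the values read so far. It then either abstains or names a class. In the latter case, the coordinates read must form a mask. Merlin runs $K$ independent searches and shows what was read by the first one that names a class. If all abstain, he uses a fixed mask.

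**Proposition 3.1.** *Run $K$ searches on each test point, and give it the score*
$$\mathbf 1\{\text{all searches abstain}\}+2\cdot\#\{\text{searches that name a wrong class}\}.$$
*Reporting twice the average score plus $4K\ln(1/\beta)/N$ is a certifier for this Merlin.*

The case $K=1$ without abstention is sequential unmasking as in Oosterhuis et al. (2024). For larger $K$, Merlin may discard most of what he has seen, at the price of a test set that grows linearly in $K$.

### 3.2 The Price of a Certificate

We now evaluate $\Lambda_t$ for two equally likely classes $\pm1$, with $\Omega$ the whole space and all masks of size at most $k$. Given the class $l$, let the coordinates be independent with positive densities $p_i^l$. For $q>1$, let
$$\Delta_q:=\max_{i,l}\ \frac1{q-1}\ln\int (p_i^l)^q\,(p_i^{-l})^{1-q}$$
be the largest Rényi divergence of a single coordinate. Real-valued coordinates are mapped to $(0,1)$ by a fixed increasing bijection.

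**Theorem 3.2.** *For $0<t<1$ and every $q>1$,*
$$\Lambda_t(\mathcal D)\ge t^{1/q}\,e^{-(1-1/q)k\Delta_q}.$$
*Suppose $x_i\sim\mathcal N(\mu y,1)$ with $\mu>0$. Let $m:=\mu\sqrt k$, and let $\theta$ be the upper $t$-quantile of $\mathcal N(0,1)$. Then*
$$e^{-2m\sqrt{2\ln(1/t)}}\ \le\ \Lambda_t(\mathcal D)\ \le\ 3\,e^{-2m\theta+2m^2},$$
*where the upper bound assumes $d\ge k\lceil t^{-3}\rceil$.*

Fix $\beta$ and let $N\to\infty$ with $d\ge kN^3$ and $k\mu^2\ln N\to c>0$. Since $\theta\sim\sqrt{2\ln N}$, Theorem 2.6 gives
$$\mathrm{cert}(\mathcal D)=\Theta\big(e^{-\sqrt{8c}}\big)$$
with universal constants. In this regime, halving the size of the explanation requires squaring the size of the test set.

The unweighted game does not register this cost. Fix $\mu$ and let Arthur answer $\mathrm{sign}(x_i)$ whenever $|x_i|\ge\sqrt{2\ln d}$. With a single pixel, both unweighted errors then tend to zero as $d\to\infty$. Yet every method needs at least $\exp\big(\ln^2(1/(360\delta))/(8\mu^2)\big)$ samples to certify an error $\delta<1/360$ with one pixel.

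## 4 Discussion and Limitations

The recurrence term in Theorem 2.6 cannot be dropped. Let $k=1$, and let each pixel be blank, a fish or a fruit. Class $+1$ consists equally of images with one fish at a random position and of the all-fish image. Class $-1$ is the same with fruit, and the classes are equally likely. Merlin shows a non-blank pixel.

If both full images have probability at least $1/8$ and points outside this dataset have probability at most $\eta$, his error is at most $9\eta$. This can be tested with a sample size independent of $d$. However, $\Lambda_t\ge1/4$ for $t\ge1/(4d)$. To see this, let $s$ indicate the one-fish images and let $\sigma$ be the all-fish image with label $-1$. Recurrence is thus a second route to certification, and we do not characterise the best combination of the two.

Theorem 2.6 applies to quantised data, but its constants are not optimised. The lower bound of Theorem 2.10 uses the unlimited resolution of real values. An auditor who trusts a smoothness assumption or a generative model may certify more than either theorem allows.

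Our results concern verification. The weights may come from an untrusted designer, and we do not claim that optimal weights can be learned or evaluated efficiently. Nor do we claim that the searchers of Section 3.1 always attain $\Lambda_t$. Finally, precision measures association and does not establish a causal link.

## 5 Conclusion

Letting Morgana add up misleading evidence turns the Merlin-Arthur bound into a guarantee that needs no assumption on the data. For features that do not recur, this guarantee is within a constant factor of the best that any method can certify. Completeness and soundness are then necessary for certified interpretability, and their weighted versions are also sufficient.

# Supplementary Material

## A Theoretical Details

We use two standard results.

**Minimax theorem (Sion, 1958).** Let $X$ and $X'$ be convex subsets of topological vector spaces, with $X$ compact. If $f:X\times X'\to\mathbb R$ is affine and continuous in each argument, then $\max_X\inf_{X'}f=\inf_{X'}\max_Xf$.

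**Chernoff bound.** Let $\bar V$ be the average of $N$ independent copies of a variable with values in $[0,b]$ and mean $v$. With probability at least $1-\beta$,
$$\bar V\ge v-\sqrt{2bv\ln(1/\beta)/N},\qquad\text{and hence}\qquad v\le2\bar V+2b\ln(1/\beta)/N.\tag{2}$$

### A.1 The Precision Bound

**Lemma A.1.** *If $M(S\mid u)\le\sum_l w(\mathbf x_S,l)+e_S(u)$ for all $S$ and $u$, with $e_S\ge0$, then*
$$\mathrm{err}_P(M)\le\mathbb E_P\Big[\sum_Se_S\Big]+2\epsilon_s .$$

*Proof.* Fix $S$ and write $p_l=p_P(l\mid\mathbf x_S)$. Given $\mathbf x_S$, the expectation of $1-p_y$ is $1-\sum_jp_j^2$. For every $l$, this is at most $1-p_l^2\le2(1-p_l)$. Hence
$$\mathbb E\Big[\sum_lw(\mathbf x_S,l)(1-p_y)\Big]\le2\,\mathbb E\Big[\sum_lw(\mathbf x_S,l)(1-p_l)\Big]=2\,\mathbb E\Big[\sum_{l\ne y}w(\mathbf x_S,l)\Big].$$
Add $\mathbb E[e_S(1-p_y)]\le\mathbb E[e_S]$ and sum over $S$. ∎

*Proof of Theorem 2.3.* Let $W=W^++W^-$, and let $\pi(S,l)$ be the probability that Merlin draws $(S,l)$. Since $1=\min(1,W)+(1-W)_+$ and $\pi(S,l)W=w(\mathbf x_S,l)$, we have
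$$\pi(S,l)\le w(\mathbf x_S,l)+\pi(S,l)\,(1-W^+)_+ .$$
Summing over $l$ gives the hypothesis of Lemma A.1 with $\sum_Se_S=(1-W^+)_+$. Summing over all $S$ and all $l\neq y$ gives the bound on the prediction error. ∎

### A.2 Duality

*Proof of Lemma 2.7.* Define
$$f(s,\sigma;w):=\int s\,(1-W^+)\,d\mathcal D+\int W^-\,d(\mathcal D+t\sigma).$$
For each $w$, the supremum over $(s,\sigma)$ is $\epsilon_c+\epsilon_s+t\|w\|$.

Suppose $(s,\sigma)$ satisfies (1). Integrating $w(\cdot,l)$ against both sides and summing over $S$ and $l$ gives $f(s,\sigma;w)\ge\mathbb E_{\mathcal D}[s]$. Thus $\Lambda_t\ge\mathbb E_{\mathcal D}[s]$.

Conversely, restrict $w$ to continuous functions, with the supremum norm. Because $\Omega$ is compact, the pairs $(s,\sigma)$ form a weak\*-compact convex subset of $L^\infty(\mathcal D)\times C(\Omega)^*$. The function $f$ is affine and continuous in the pair and in $w$. The minimax theorem gives a pair with $f(s,\sigma;w)\ge\Lambda_t$ for all continuous $w\ge0$.

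Taking $w=0$ shows $\mathbb E_{\mathcal D}[s]\ge\Lambda_t$. Now let $w$ vanish except at one pair $(S,l)$, where it equals $c\psi$ for a continuous $\psi\ge0$. Letting $c\to\infty$ forces
$$\int s\,\psi(\mathbf x_S)\mathbf 1\{y=l\}\,d\mathcal D\le\int\psi(\mathbf x_S)\mathbf 1\{y\ne l\}\,d(\mathcal D+t\sigma).$$
As this holds for all such $\psi$, the two measures are ordered, which is (1). ∎

### A.3 Universality

*Proof of Theorem 2.6(1).* The score $V=(1-W^+)_++2W^-$ takes values in $[0,b]$ with $b=1+2\|w\|$. Report $\hat\epsilon=2\bar V+2bt$. This is valid for every $P$ by Theorem 2.3 and (2). Under $\mathcal D$, Markov's inequality gives $\bar V\le2(\epsilon_c+2\epsilon_s)$ with probability at least $1/2$. In that case $\hat\epsilon\le4\epsilon_c+8\epsilon_s+4t\|w\|+2t$. ∎

*Proof of Theorem 2.6(2).* Suppose $\Lambda:=\Lambda_t(\mathcal D)>360\delta$. We construct a random distribution $P$ on which the certifier makes a false claim with probability above $\beta$.

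Take an optimal pair $(s,\sigma)$ from Lemma 2.7. Let $\nu:=s\mathcal D$, a measure of total mass $|\nu|=\Lambda$.

**Step 1: The distribution.** Let $J$ be a uniformly random subset of $Y$, and set
$$Q_J:=\nu|_{y\in J}+\mathcal D|_{y\notin J}\le\mathcal D,\qquad m_J:=1-\tfrac18|Q_J|,\qquad T_J:=\frac{\mathcal D-\frac18Q_J}{m_J}.$$
Then $T_J$ is a probability distribution with $T_J\le\frac87\mathcal D$. Draw $L=10N^2$ atoms $v_1,\dots,v_L$ independently from $T_J$, and define
$$P:=\frac1Z\Big(\frac18Q_J+\frac t8\,\sigma|_{y\notin J}+\frac{m_J}L\sum_{i=1}^L\delta_{v_i}\Big).\tag{3}$$
The normalising constant satisfies $1\le Z\le1+t/8\le9/8$.

**Step 2: Features that miss the atoms are imprecise.** Fix $S$ and take densities with respect to the $\mathbf x_S$-marginal of $\mathcal D+t\sigma$. Let $f_l$ be the density of $\nu(\mathbf x_S\in\cdot\,,y=l)$, and let $g_l$ be that of $(\mathcal D+t\sigma)(\mathbf x_S\in\cdot\,,y=l)$. By (1), we may assume that everywhere
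$$f_l\le b_l:=\sum_{j\ne l}g_j .$$
Also, $f_y(\mathbf x_S)>0$ for $\nu$-almost every point.

Let $H_S$ be the finite set of restrictions of the atoms to $S$. Outside $H_S$, the density of class $j$ under $P$ is $f_j/(8Z)$ for $j\in J$ and $g_j/(8Z)$ for $j\notin J$. So for $y\in J$, $\mathbf x_S\notin H_S$ and $f_y(\mathbf x_S)>0$,
$$1-p_P(y\mid\mathbf x_S)\ \ge\ \frac{\sum_{j\notin J}g_j}{f_y+\sum_{j\notin J}g_j}\ \ge\ \frac{\sum_{j\notin J}g_j}{2b_y}.$$

Run the certifier on a sample from $P$ to obtain $(M,\hat\epsilon)$. Let $\omega$ be the measure $\nu(du)M(S\mid u)$ on pairs $(u,S)$, restricted to non-recurrent features. Recurrence refers to $\mathcal D$ and this sample. Since $\nu\le\mathcal D$, we have $|\omega|\ge\Lambda-\rho(M)$. Put
$$X:=\int\mathbf 1\{y\in J\}\,\mathbf 1\{\mathbf x_S\notin H_S\}\,\frac{\sum_{j\notin J}g_j(\mathbf x_S)}{b_y(\mathbf x_S)}\,d\omega\ \in[0,|\omega|].$$
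Because $P\ge\frac19\nu|_{y\in J}$, we get $\mathrm{err}_P(M)\ge X/18$. The certifier is valid for each realisation of $P$, so
$$\mathbb P\big[X>18\hat\epsilon\big]\le\beta.\tag{4}$$

**Step 3: The sample often looks like a sample from $\mathcal D$.** Generate each sample point as follows. Draw a uniform index $i\in[L]$. Independently, choose one of the three components of (3) according to its mass. If it is the third, output $v_i$. Otherwise output a fresh draw from the chosen component.

Let $G$ be the event that all $N$ indices are distinct and the second component is never chosen. For every $J$,
$$\mathbb P[G\mid J]\ \ge\ \Big(1-\frac{N^2}{2L}\Big)Z^{-N}\ \ge\ 0.95\,e^{-tN/8}=0.95\,\beta^{1/8}.$$
Let $\mathbb P^*$ be the experiment that draws $J$ uniformly and everything else conditionally on $J$ and $G$. Then $\mathbb P\ge0.95\,\beta^{1/8}\,\mathbb P^*$.

Under $\mathbb P^*$, no atom is used twice. Given $J$, the sample points are therefore independent with law $\frac18Q_J+m_JT_J=\mathcal D$. It follows that the sample and the certifier's output are distributed as on $\mathcal D$ and are independent of $J$. Given $J$, the indices, the components, the sample and the output, the unused atoms are still independent draws from $T_J$.

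**Step 4: The claim is often false.** With $\mathbb P^*$-probability at least $1/2$ we have $\hat\epsilon+\rho(M)\le\delta$. Condition on such a sample and output. This fixes $\omega$, and
$$|\omega|\ge\Lambda-\rho(M)>360\delta-\rho(M)\ge360\hat\epsilon .$$

A non-recurrent feature occurs in no used atom, since these are sample points. Given $J$, it occurs in an unused atom with probability at most $L\cdot\frac87\cdot\frac1{100N^2}=\frac4{35}$. For each $j\ne y$, the event $\{y\in J,\ j\notin J\}$ has probability $\frac14$. Therefore
$$\mathbb E^*[X]\ge\tfrac14\cdot\tfrac{31}{35}\,|\omega|\ge0.22\,|\omega|.$$
Since $X\le|\omega|$, we have $X\ge|\omega|/20>18\hat\epsilon$ with conditional probability at least $0.17/0.95$.

Combining the three factors,
$$\mathbb P[X>18\hat\epsilon]\ \ge\ 0.95\,\beta^{1/8}\cdot\frac12\cdot\frac{0.17}{0.95}=0.085\,\beta^{1/8}>\beta,$$
where we used $\beta^{7/8}\le20^{-7/8}<0.073$. This contradicts (4). ∎

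*Proof of Corollary 2.8.* We use randomised rounding in the spirit of Raghavan and Thompson (1987). By Theorem 2.6, some $w$ has $\epsilon_c+\epsilon_s\le\lambda$. Let $r=\ln(1/\lambda)\ge1$, and draw independent standard exponential variables $E_{S,l}$. Call $(\mathbf x_S,l)$ *accepted* if $r\,w(\mathbf x_S,l)>E_{S,l}$.

Arthur answers $l$ if it is the only class accepted for the feature, and "Don't know" otherwise. Merlin shows the first feature on which Arthur names a class, if there is one. The desired property holds at $u$ whenever some correct pair and no wrong pair is accepted. This fails with probability at most
$$e^{-rW^+}+rW^-\le(1-W^+)_++e^{-r}+rW^-,$$
by convexity of the exponential. The expectation under $\mathcal D$ is at most $\lambda+r\lambda=\lambda\ln(e/\lambda)$. Some fixed choice of the $E_{S,l}$ does at least as well. ∎

### A.4 Continuous Data

*Proof of Theorem 2.10(1).* We construct a bounded score whose mean controls the risk under every distribution.

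**Step 1: Finitely many types.** Round each $M(S\mid u)$ up to a multiple $\tilde M(S\mid u)$ of $1/\lceil|\mathcal S|/\gamma\rceil$. Using $\tilde M$ in the risk formulas raises each risk, hinted or not, by an amount in $[0,\gamma]$.

The *type* $\tau_S(u):=(\tilde M(S\mid u),y)$ lies in a finite set $\mathcal T$. For a distribution $\pi$ on $\mathcal T$ with class marginal $\pi_Y$, define the continuous function
$$F(\pi):=\sum_{(c,l)\in\mathcal T}\pi(c,l)\,c\,\ell(\pi_Y,l)\ \ge0.$$
If $\pi_{P,S}$ is the conditional law of $\tau_S$ given $\mathbf x_S$, then $R_P(\tilde M)=\sum_S\mathbb E_P[F(\pi_{P,S})]$.

**Step 2: Scores and hints are dual.** This is the concavification argument of Bayesian persuasion (Kamenica and Gentzkow, 2011). Triangulate the simplex over $\mathcal T$ so finely that $F$ varies by at most $\gamma/|\mathcal S|$ on each cell. Let $\Pi$ be the vertex set. The polyhedron
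$$\{h\in\mathbb R^{\mathcal T}:\ \langle g,h\rangle\ge F(g)\ \text{ for all }g\in\Pi\}$$
is non-empty and lies in the non-negative orthant. Let $\mathcal K$ be the convex hull of its vertices. By the choice of triangulation, every $h\in\mathcal K$ satisfies
$$\langle\pi,h\rangle\ge F(\pi)-\gamma/|\mathcal S|\quad\text{for all }\pi.\tag{5}$$
Linear programming duality gives
$$\min_{h\in\mathcal K}\langle\pi,h\rangle=\max\Big\{\sum_{g\in\Pi}\alpha_gF(g):\ \alpha\ge0,\ \sum_g\alpha_g\,g=\pi\Big\}.\tag{6}$$
There are finitely many bases, so a maximiser $\alpha$ can be chosen measurably in $\pi$.

For $\pi=\pi_{P,S}$, give a point of type $\tau$ the hint $g\in\Pi$ with probability $\alpha_g\,g(\tau)/\pi(\tau)$. Given $\mathbf x_S$, the hint $g$ then has probability $\alpha_g$, and the posterior law of the type is $g$. Thus this hint scheme satisfies
$$R_P(\tilde M;\varphi)=\sum_S\mathbb E_P\Big[\min_{h\in\mathcal K}\langle\pi_{P,S},h\rangle\Big].\tag{7}$$

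**Step 3: One score for all distributions.** For measurable maps $h_S:[0,1]^S\to\mathcal K$, let $V(u)$ be the sum over $S$ of the $\tau_S(u)$-entry of $h_S(\mathbf x_S)$. Then $\mathbb E_P[V]=\sum_S\mathbb E_P\langle\pi_{P,S},h_S\rangle$. By (5),
$$R_P(M)\le\mathbb E_P[V]+\gamma\quad\text{for every }P.\tag{8}$$

The families $(h_S)$ form a weak\*-compact convex subset of a product of $L^\infty$ spaces. For $P=(1-t)\mathcal D+t\sigma$, the mean $\mathbb E_P[V]$ is affine and continuous both in $(h_S)$ and in the density of $\sigma$, with the $L^1$ norm. By (7), its minimum over $(h_S)$ is at most $R^\sharp_t(M)+\gamma$ for each $\sigma$. The minimax theorem therefore gives a single $V$ with
$$(1-t)\,\mathbb E_{\mathcal D}[V]+t\operatorname{ess\,sup}V\le R_t^\sharp(M)+\gamma\le2.$$
Hence $0\le V\le2/t$ almost everywhere, and $\mathbb E_{\mathcal D}[V]\le R^\sharp_t(M)+\gamma$.

**Step 4: Estimation.** Report $\hat\epsilon=\bar V+2\gamma$, and let $v=\mathbb E_P[V]$. By (2), with probability at least $1-\beta$,
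$$\bar V\ge v-\gamma\sqrt v\ge\min(v,1)-\gamma.$$
Together with (8) and $R_P(M)\le1$, this proves validity.

Under $\mathcal D$, the variance of $\bar V$ is at most $4/(tN)\le\gamma^2/2$. By Chebyshev's inequality, $\hat\epsilon\le R^\sharp_t(M)+4\gamma$ with probability at least $1/2$. ∎

*Proof of Theorem 2.10(2).* Fix $\sigma$ and a hint scheme with hints in $[r]$. Let $P_0=(1-t)\mathcal D+t\sigma$. We hide the hints in the feature values themselves.

**Step 1: Hiding.** Split $[0,1]$ into $2^n$ equal intervals. For every mask $S$, colour the resulting cells of $[0,1]^S$ uniformly from $[r]$, independently over all cells and masks. Write $G_S(\mathbf x_S)$ for the colour, and define
$$\Phi_S(u):=r\,\varphi_S\big(G_S(\mathbf x_S)\mid u\big),\qquad\Phi:=\prod_S\Phi_S,\qquad Z:=\int\Phi\,dP_0,\qquad P_n:=\frac{\Phi\,P_0}Z .$$
If $Z=0$, put $P_n=P_0$.

We have $0\le\Phi\le C:=r^{|\mathcal S|}$ and $\mathbb E_G[\Phi(u)]=1$. The values of $\Phi$ at points that share no interval in any coordinate are independent. Two independent points have this property with probability tending to one. So $Z\to1$ in probability as $n\to\infty$, and $\mathbb E[Z^N]\to1$ by boundedness.

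**Step 2: For every fixed $M$, $R_{P_n}(M)\to R_{P_0}(M;\varphi)$ in probability.** Fix $S$ and a function $f:\Omega\to[0,1]$. We claim that
$$\mathbb E_{P_0}\big[(\Phi-\Phi_S)f\mid\mathbf x_S\big]\to0\tag{9}$$
in mean square over $G$ and $\mathbf x_S$.

Expand the square using two points $u,u'$ that are conditionally independent given $\mathbf x_S$. Since $P_0$ has a density, with probability tending to one they share no interval in any coordinate outside $S$. All masks have the same size, so every other mask contains such a coordinate. The products $\prod_{S'\ne S}\Phi_{S'}$ at $u$ and at $u'$ then have mean one and are independent of each other and of $G_S$. Such pairs contribute zero, and all others contribute a bounded amount. This proves (9).

For vectors $0\le a\le b$ in $[0,C]^Y$, let $\Psi(a,b):=\sum_la_l\,\ell(b/\|b\|_1,l)$, with $\Psi(0,0)=0$. This function is uniformly continuous and homogeneous of degree one. By definition of the posterior,
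$$Z\,R_{P_n}(M)=\sum_S\mathbb E_{P_0}\big[\Psi(a^S,b^S)\big],$$
where
$$a^S_l=\mathbb E_{P_0}\big[\Phi\,M(S\mid u)\mathbf 1\{y=l\}\mid\mathbf x_S\big],\qquad b^S_l=\mathbb E_{P_0}\big[\Phi\,\mathbf 1\{y=l\}\mid\mathbf x_S\big].$$
By (9), replacing $\Phi$ with $\Phi_S$ in term $S$ changes the sum by an amount that tends to zero in probability.

After this replacement, the integrand depends on the colouring only through $G_S(\mathbf x_S)$. Averaging over that colour and using homogeneity gives exactly term $S$ of $R_{P_0}(M;\varphi)$. The variance of the integral tends to zero, because two independent features lie in different cells with probability tending to one. This completes the step.

**Step 3: Validity.** The certifier is valid on $P_n$, and $P_0\ge(1-t)\mathcal D$. So for every colouring,
$$\beta Z^N\ \ge\ (1-t)^N\,\mathbb E_{\mathcal D^N}\Big[\prod_{i=1}^N\Phi(u_i)\ \mathbf 1\{R_{P_n}(M)>\hat\epsilon\}\Big],$$
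where the expectation includes the certifier's coins.

Now average over the colouring. For almost every sample, the product is bounded by $C^N$ and has mean one for all large $n$. Whenever $R_{P_0}(M;\varphi)>\hat\epsilon$, the indicator tends to one in probability by Step 2. Fatou's lemma and $(1-t)^N\ge e^{-2tN}\ge\sqrt\beta$ give
$$\mathbb P_{\mathcal D^N}\big[R_{P_0}(M;\varphi)>\hat\epsilon\big]\le\sqrt\beta<\tfrac12 .$$

Suppose the certifier achieves $\delta$. If $M$ is fixed, this forces $R_{P_0}(M;\varphi)\le\delta$. In general, the hinted risk is linear in $M$ and at most one, so $R_{P_0}(\bar M;\varphi)\le\delta+2\sqrt\beta$. The selector $\bar M$ does not depend on $\sigma$ or $\varphi$, and we take the supremum over both. ∎

### A.5 Searchers and Independent Features

*Proof of Proposition 3.1.* Fix the searcher's coins. If it reads exactly $S$ on $\mathbf x$, then it behaves identically on every input that agrees with $\mathbf x$ on $S$. So the probability that it reads exactly $S$ and names $l$ is a function of $(\mathbf x_S,l)$. Let $w$ be $K$ times this function.

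By a union bound over the searches, Lemma A.1 applies with $\sum_Se_S$ equal to the probability that all searches abstain. The expected number of searches that name a wrong class is $W^-$. The mean score therefore bounds Merlin's error. The score lies in $[0,2K]$, so (2) completes the proof. ∎

*Proof of Theorem 3.2.* We may assume $\Delta_q<\infty$. Define the densities
$$r_i^l:=(p_i^l)^q(p_i^{-l})^{1-q}/Z_i^l,\qquad\text{where } 1\le Z_i^l\le e^{(q-1)\Delta_q}.$$
Let $\sigma$ choose $l$ uniformly, draw the coordinates independently from $r_i^l$, and attach the label $-l$. Let $s$ be the constant $t^{1/q}e^{-(1-1/q)k\Delta_q}$.

A subscript $S$ denotes the product over $i\in S$. The weighted inequality of arithmetic and geometric means gives
$$s\,p_S^l\ \le\ (t/Z_S^l)^{1/q}\,p_S^l\ =\ (t\,r_S^l)^{1/q}\,(p_S^{-l})^{1-1/q}\ \le\ t\,r_S^l+p_S^{-l}.$$
Dividing by two and integrating gives (1), so $\Lambda_t\ge s$.

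In the Gaussian case, $\Delta_q=2q\mu^2$. With $T=\ln(1/t)$, we get $\Lambda_t\ge e^{-T/q-2(q-1)m^2}$. If $m<\sqrt{T/2}$, choose $q=\sqrt{T/2}/m$. Otherwise let $q\downarrow1$. Both choices give $\Lambda_t\ge e^{-2m\sqrt{2T}}$.

For the upper bound, take $n=\lceil t^{-3}\rceil$ disjoint masks of size $k$. On each of them, $\xi_S:=k^{-1/2}\sum_{i\in S}x_i$ has law $\mathcal N(ym,1)$ given $y$. Let $\phi$ be the standard normal density and $p:=\int_{\theta-2m}^\infty\phi\ge t$. On these masks set
$$w(\mathbf x_S,l):=\frac{\mathbf 1\{l\,\xi_S\ge\theta-m\}}{np},$$
and set $w=0$ on all others.

Then $\epsilon_s=t/p$ and $\|w\|\le1/p$. The weight $W^+$ has mean one and variance at most $1/(np)\le t^2$, so $\epsilon_c\le t\le t/p$. Thus $\Lambda_t\le3t/p$. Finally,
$$t=\int_{\theta-2m}^\infty\phi(\xi+2m)\,d\xi=\int_{\theta-2m}^\infty\phi(\xi)\,e^{-2m\xi-2m^2}\,d\xi\le p\,e^{-2m\theta+2m^2}.\qquad∎$$
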